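# How Many Local Optima Must a Traveling Salesman Neighborhood Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider neighborhood structures for the symmetric $n$-city Traveling Salesman Problem that are fixed before the distances are known and give each tour at most $M$ neighbors. Let $K(n,M)$ be the least worst-case number of local optima that such a structure can achieve, over distances for which no two tours have equal cost. For large $n$ we prove that $K(n,n^k)=(n!)^{\Theta(1/k)}$ when $1\le k\le \log n/\log\log n$. For fixed $\varepsilon>0$ we also prove that $K(n,M)\ge 2^{\Omega(n)}$ whenever $M\le (n!)^{1/2-\varepsilon}$. This is tight, up to the constant in the exponent, when in addition $M\ge (n!)^{\varepsilon}$.

## I. Introduction

In this paper we ask how close to exact an inexact neighborhood search for the symmetric Traveling Salesman Problem (TSP) can be. Weiner, Savage and Bagchi (1) proved that a neighborhood structure chosen in advance of the distances is exact only if some tour has at least roughly $(n/2)!$ neighbors. Their argument exhibits one false local optimum. They also note that in practice a search may be restarted many times and the best local optimum kept. It is therefore natural to ask how few local optima can be guaranteed with $M$ neighbors per tour. Their theorem would allow a small structure that never has more than two.

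We answer this question for instances in which no two tours have equal cost. For $k\le\log n/\log\log n$, the best structure with $n^k$ neighbors per tour has $(n!)^{\Theta(1/k)}$ local optima in the worst case. Up to the constant in the exponent, this is achieved by the primary changes of (1) on $O(k)$ links. Hence no structure of comparable size does essentially better than the $k$-changes of Lin (2). Further growth brings little: for fixed $\varepsilon>0$, every structure of size at most $(n!)^{1/2-\varepsilon}$ has an instance with exponentially many local optima.

The closest earlier counts that we know concern $k$-changes only. Papadimitriou and Steiglitz (3) constructed instances on $8j$ cities with $2^{j-1}(j-1)!$ second-best tours, none improvable by changing fewer than $3j$ links. Those tours are tied in cost, and our upper bound shows that almost all of them cease to be locally optimal when the ties are broken. Manthey and van Rhijn (4) bounded the expected number of 2-optimal tours for uniform random distances by $O(1.2098^n\sqrt{n!})$, for $n$ one more than a power of two. Our upper bound holds in the worst case, and our lower bounds hold for arbitrary structures.

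Section II gives the definitions, and section III a lower bound for small structures. In section IV we introduce changes that can be made in either direction, and in section V we use them to prove the upper bound. Section VI treats large structures and combines the bounds.

## II. The TSP and the Number of Local Optima

Let $S_n$ be the set of tours on $n$ cities. A *parameter* $x$ assigns a real length to each link, and the cost of a tour is the sum of the lengths of its links. A *neighborhood structure* $N$ assigns to each $s\in S_n$ a set $N(s)\subseteq S_n-\{s\}$, independently of $x$. Its *size* is $\max_s|N(s)|$. A tour is a *local optimum* if none of its neighbors costs less. Logarithms are to base 2, and $n$ is large throughout.

**Definition:** A parameter is *tie-free* if all tours have different costs. Let $K(N)$ be the largest number of local optima of $N$ over tie-free parameters. Let $K(n,M)$ be the least value of $K(N)$ over structures of size at most $M$.

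Ties must be excluded, since constant lengths make every tour a local optimum. Only finitely many hyperplanes of parameters are lost in this way.

Call a tour *strict* if all its neighbors cost more. Strict tours remain strict under small perturbations of $x$. Thus $K(N)$ is at least the number of strict tours of any parameter, tie-free or not. Adding a constant to all lengths changes no comparison, so our lower bounds also hold for positive lengths obeying the triangle inequality.

A *$j$-change* of $s$ is a tour $s-A+B$, where $A$ consists of $j$ links of $s$ and $B$ of $j$ links outside $s$. There are at most $\binom nj2^{j-1}(j-1)!\le(2n)^j$ of them.

**Definition** (from (1)): Suppose that no two links of $A$ share a city. Let $G(A,B)$ have vertex set $A$ and, for each link of $B$, an edge joining the two links of $A$ that it touches. The change is *primary* if $G(A,B)$ is a single cycle.

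We write $P_k$ for the structure consisting of all primary $j$-changes with $j\le k$. Its size is at most $n^{2k}$.

## III. A Lower Bound for Small Neighborhoods

**Theorem 1:** If $k$ is a positive integer and $N$ has size at most $n^k$, then
$$K(N)\ge \left(2^{-10}\,n^{1/k}\right)^n .$$

**Proof:** We may assume $n^{1/k}\ge2$. Give each link independently length 0 with probability $q=n^{1/k}/(2n)$, and length 1 otherwise. Condition on a given tour $s$ having cost 0. A neighbor $t$ then has cost 0 with probability $q^{|t-s|}$, and
$$\sum_{t\in N(s)}q^{|t-s|}\le\sum_{j\le k}(2nq)^j+n^kq^{k+1}\le 3n .$$
The events that the various neighbors have positive cost are increasing in the lengths. By Harris's inequality (5), they hold together with probability at least the product of their probabilities. Since $1-y\ge4^{-y}$ for $0\le y\le 1/2$, this product is at least $2^{-6n}$.

The expected number of strict tours is therefore at least $\frac12(n-1)!\,q^n2^{-6n}$. This exceeds the stated bound, because $n!\ge(n/e)^n$ and $2n\le2^n$. QED

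## IV. Reversible Primary Changes

Whether an exchange of links produces a tour depends on the order in which those links occur. We therefore record positions along with links.

Write each tour, in one arbitrarily chosen direction, as $\pi(1),\dots,\pi(n)$ with $\pi(n)$ equal to city $n$. A *placement* is a triple $(u,v,p)$ with distinct cities $u,v$ and $1\le p\le n-1$. We call $u$ its *tail* and $p$ its *position*. The tour *contains* this placement if $\pi(p)=u$ and $\pi(p+1)=v$.

**Definition:** Let $p_1,\dots,p_r$ be a cyclic sequence of distinct positions. Let $\sigma(p_i)=p_{i+1}$, and let $\tau$ send each of these positions to the next larger one, and the largest to the smallest. The sequence is *reversible* if $\sigma\tau$ and $\sigma^{-1}\tau$ are both single cycles.

**Lemma 1:** A cyclic sequence is reversible in each of the following cases.

(a) It has five terms, in the relative order $1,3,5,2,4$.

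(b) It consists of one single position and some groups of four consecutive terms, each group in the relative order $2,4,1,3$ or $3,1,4,2$. The single position and the groups lie in pairwise disjoint intervals.

**Proof:** In case (a) we have $\sigma=\tau^2$, and both $\tau^3$ and $\tau^{-1}$ are 5-cycles.

In case (b), trace the cycles of $\sigma\tau$ by alternating steps of $\tau$, written $\to$, with steps of $\sigma$, written $\Rightarrow$. Number the members of one group by rank. For the order $2,4,1,3$, the steps that touch the group form the two chains
$$\text{in}\to1\Rightarrow3\to4\Rightarrow1\to2\Rightarrow4\to\text{out},\qquad \text{in}\Rightarrow2\to3\Rightarrow\text{out}.$$
For the order $3,1,4,2$, they form the chains
$$\text{in}\to1\Rightarrow4\to\text{out},\qquad \text{in}\Rightarrow3\to4\Rightarrow2\to3\Rightarrow1\to2\Rightarrow\text{out}.$$
In each case the first chain acts as one step of $\tau$ past the group, and the second as one step of $\sigma$ past the group. Deleting the group therefore preserves the number of cycles. After all groups are deleted one position remains, so $\sigma\tau$ is a single cycle. Reversing the sequence interchanges the two orders, so the same holds for $\sigma^{-1}\tau$. QED

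Fix $k$ and a tie-free parameter $x$. Call a set of placements with distinct tails and distinct positions *forbidden* if no local optimum of $P_k$ contains all of them.

**Lemma 2:** Let $p_1,\dots,p_r$ be a reversible sequence of positions of equal parity, with $5\le r\le k$. Let $u_1,\dots,u_r$ be distinct cities. Of two sets of placements of the form
$$A=\{(u_i,v_i,p_i)\},\qquad A'=\{(u_i,v_{i+1},p_{i+1})\},$$
with indices modulo $r$, at least one is forbidden.

**Proof:** Suppose a tour contains $A$. Remove the links $u_iv_i$, which are disjoint because of the parity condition, and add the links $u_iv_{i+1}$. The piece of the tour that begins after position $p$ ends at position $\tau(p)$. It is now followed by the piece that begins after $\sigma\tau(p)$. The result is thus a tour.

No added link belonged to the old tour, since such a link would be an entire piece and would now be closed on itself. So this is a primary $r$-change. It alters the cost by $x(A')-x(A)$, where $x(A)$ is the total length of the links in $A$.

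In the same way, using $\sigma^{-1}$, a tour containing $A'$ has a primary $r$-change that alters the cost by $x(A)-x(A')$. At a local optimum the alteration must be positive, and these two numbers cannot both be positive. QED

We now need a supply of reversible sequences. Consider a bipartite graph whose *rows* are cities and whose *columns* are positions. Call a cycle $p_1,u_1,p_2,u_2,\dots,p_r,u_r$ in it *reversible* if $p_1,\dots,p_r$ is reversible.

**Lemma 3:** Let $k=8h+1$ with $h\ge2$, and put
$$D=\left\lceil5\cdot48^4\,k^3\,n^{4/(2h+1)}\right\rceil,\qquad \Delta=20D\log n .$$
Every such graph with $a$ rows, $b$ columns and more than $\Delta(a+b)$ edges has a reversible cycle with exactly $5$ or exactly $k$ columns.

The proof is given in the appendix.

## V. An Upper Bound on the Number of Local Optima

We use the following form of the hypergraph container lemma, due to Campos and Samotij (6, Theorem A).

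**Container Lemma:** Let $\mathcal H$ be a family of $r$-element subsets of a finite set $V$, and let $0<\theta\le1/(8r^2)$. To each $I\subseteq V$ that includes no member of $\mathcal H$, one can assign a *fingerprint* $F\subseteq I$ with $|F|\le8r^2\theta|V|$, and a *container* that includes $I$ and depends only on $F$. For each container there is a family $\mathcal G$ of sets, each of at least two elements, such that $\sum_{T\in\mathcal G}\theta^{|T|}\le\theta|V|$ and every member of $\mathcal H$ inside the container includes a member of $\mathcal G$.

Containers were applied to graphs without an even cycle by Morris and Saxton (7). The use of a random subgraph to turn an extremal bound into the hypothesis needed for containers is in the spirit of (8).

**Theorem 2:** There is an absolute constant $C$ such that, for every $k\ge2$,
$$K(P_k)\le\left(C\,n^{36/k}\log^{18}n\right)^n .$$
The same bound holds for every structure containing $P_k$, in particular for all changes of at most $k$ links.

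**Proof:** First let $k=8h+1\le\log n$ with $h\ge2$, and fix a tie-free parameter. With $\Delta$ as in Lemma 3, put
$$d=\left\lceil2^{30}\Delta^2k^2\log^8n\right\rceil,\qquad \rho=\frac{100\Delta\log^2n}{d}.$$
Then $\rho\le1$ and $\rho^2d\le1/(2^{16}k^2\log^4n)$. We show that there are at most $(4d)^n$ local optima by describing each local optimum $s$ in a sequence of rounds.

*The description.* We maintain a set $Y$ of *open* placements and a set of *settled* placements. Every placement contained in $s$ will be open or settled. Initially all placements are open.

Whenever some pair $(v,p)$ has fewer than $d$ open placements $(\cdot,v,p)$, we settle them all. This is done initially and after every round. Each pair thus has fewer than $d$ settled placements, and has either no open placements or at least $d$.

Let $Y_p$ be the set of open placements at position $p$. Call $p$ *live* if $Y_p$ is nonempty. We stop when at most $n/\log n$ positions are live.

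Otherwise we choose, by a fixed rule, a power of two $y$ and a set $\Pi$ of live positions of equal parity such that
$$y\le|Y_p|<2y\quad(p\in\Pi),\qquad |\Pi|\ge\frac{n}{5\log^2n}.$$
This is possible by the pigeonhole principle. Put
$$V=\bigcup_{p\in\Pi}Y_p,\qquad \mu=\rho^2d/y,\qquad \theta=16\mu ,$$
and note that $\theta\le1/(8k^2)$. Apply the Container Lemma twice to the placements of $s$ in $V$: once with the forbidden 5-sets, and once with the forbidden $k$-sets. Record the two fingerprints. Each has at most
$$8k^2\theta|V|\le256k^2\rho^2dn\le \frac{n}{256\log^4n}$$
elements. Let $V'$ be the intersection of the two containers, and discard $V-V'$ from $Y$. This ends the round.

*Each round halves $V$.* Let $\mathcal G$ be the union of the two families given by the Container Lemma. We may drop from $\mathcal G$ the sets that lie in no forbidden set. Every remaining set has distinct tails and distinct positions.

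We construct a random set $X\subseteq V$. Independently for each $p\in\Pi$, choose a city $v(p)$ with probability proportional to the number of open placements $(\cdot,v(p),p)$. Then choose $d$ of those placements uniformly. Next, retain each position and each city independently with probability $\rho$. Let $X$ consist of the chosen placements whose tail and position are both retained.

A placement in $Y_p$ belongs to $X$ with probability $\rho^2d/|Y_p|$, which lies between $\mu/2$ and $\mu$. For the members of a set $T\in\mathcal G$ these events are independent. Hence the expected number of members of $\mathcal G$ inside $X$ is at most
$$\sum_{T\in\mathcal G}\mu^{|T|}\le16^{-2}\cdot2\theta|V|=\mu|V|/8 .$$

Suppose that $|V'|>|V|/2$. Then $X\cap V'$ has expected size at least $\mu|V|/4$. Delete from it one element of each member of $\mathcal G$ that it includes. The remaining set $X'$ includes no forbidden set of size $5$ or $k$, and
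$$\mathbb E|X'|\ge\frac{\mu|V|}8\ge\frac{\rho^2d\,n}{40\log^2n}=\frac52\Delta\rho n .$$

Now regard each placement $(u,v(p),p)\in X'$ as an edge between the retained row $u$ and the retained column $p$. By Lemma 2, this graph has no reversible cycle with $5$ or $k$ columns. The expected number of retained rows and columns is at most $2\rho n$, so Lemma 3 gives $\mathbb E|X'|\le2\Delta\rho n$. This contradiction shows that $|V'|\le|V|/2$.

*The count.* The quantity $\sum_p\log(1+|Y_p|)$ is initially at most $2n\log n$. Each round reduces it by at least
$$\frac{|V-V'|}{2y}\ge\frac{|\Pi|}4\ge\frac{n}{20\log^2n}.$$
There are therefore at most $40\log^3n$ rounds. There are fewer than $n^3$ placements, so a fingerprint has at most $2^{3n/(256\log^3n)}$ possible values. Thus there are at most $2^{240n/256}\le2^n$ possible records, and the record determines the final open and settled sets.

Given these sets, we recover $s$ backward from $\pi(n)$. If $p$ is not live, there are fewer than $d$ choices for $\pi(p)$ once $\pi(p+1)$ is known. The live positions contribute a factor of at most $n^{n/\log n}=2^n$. Hence $K(P_k)\le(4d)^n$, where
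$$d=O\!\left(n^{8/(2h+1)}\log^{18}n\right).$$

For general $k$, the theorem is trivial when $k\le36$. Otherwise use the largest number $8h+1\le\min(k,\log n)$, noting that enlarging a structure creates no local optima. If $k\le\log n$, then $8/(2h+1)\le32/(k-4)\le36/k$. If $k>\log n$, then $n^{8/(2h+1)}$ is bounded. QED

For very large structures, the principle behind the dynamic program of Held and Karp (9) gives a better bound.

**Lemma 4:** For fixed $0<\varepsilon<1$ we have $K(n,(n!)^\varepsilon)\le(2+4/\varepsilon)^n$.

**Proof:** Let $\ell=\lfloor\varepsilon n/2\rfloor$. Let the neighbors of a tour be obtained by permuting the cities in any $\ell$ consecutive places. The size of this structure is at most $n\,\ell!\le(n!)^\varepsilon$.

Mark every $(\ell+1)$-th place, starting with the first. There are at most $1+2/\varepsilon$ marks. For each city, record the mark or the gap between marks that it occupies. Suppose two local optima had the same record but differed in some gap. Each could adopt the other's order in that gap, and the two alterations in cost would be opposite. This is impossible, so the record determines the local optimum. QED

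## VI. A Lower Bound for Large Neighborhoods

Theorem 1 gives nothing once $k\ge\log n$. For larger structures we construct an instance whose optimal tours form an error-correcting code, arranged so that a fixed structure cannot anticipate how one differs from another.

We use Gallager's codes (10). There are constants $\delta>0$ and $w$ such that, for all large $m$, some binary linear code of length $m$ has dimension and minimum distance at least $\delta m$, and is defined by at most $m$ parity checks on at most $w$ bits each. Grouping bits into symbols to increase the distance, as we do below, follows (11).

**Lemma 5:** For each $0<\gamma<1$ there is $\kappa>0$ with the following property. For all large $\nu$ there is a simple bipartite graph $H$, with $\nu$ *tails* and $\nu$ *heads*, and a set of at most $\gamma\nu$ disjoint pairs of edges, called *conflicts*, such that:

(a) The edges in conflicts form an induced matching.

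(b) Call a perfect matching *admissible* if it includes no conflict. The number of admissible matchings is between $2^{\kappa\nu}$ and $2^\nu$.

(c) If $f\ne f'$ are admissible matchings, viewed as bijections from tails to heads, then $f^{-1}f'$ has at most $3\gamma\nu$ cycles.

**Proof:** Choose $r$ with $(1-\delta)^{\gamma r}\le1/4$, and choose $m$ lists of $r$ coordinates independently at random. For a nonzero codeword, the probability that at least $\gamma m$ lists see only zeros is at most $2^m(1-\delta)^{r\gamma m}\le2^{-m}$. We can therefore fix the lists so that this happens for no nonzero codeword.

Let $a_j(z)\in Q=\{0,1\}^r$ be the symbol read from the word $z$ by list $j$. By linearity, distinct codewords agree in fewer than $\gamma m$ symbols.

Put $q=2^r$, and let $\ell$ be a large constant. Form a multigraph with the following components.

- For each bit, take a tail and a head joined by two *bit edges*, one for each value.
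- For each parity check, take a tail and a head joined by one *check edge* for each assignment that satisfies it.
- For each list $j$, take a *torus*. Its tails and its heads are each a copy of $\mathbb Z_\ell^{\,Q}$. For each $a\in Q$, an edge of *type* $a$ joins tail $y$ to head $y+e_a$, where $e_a$ is the unit vector. This is a *wrap edge* if $y_a=0$.

A check edge conflicts with each bit edge that contradicts it. A wrap edge of type $a$ in torus $j$ conflicts with each bit edge that contradicts $a_j(z)=a$.

In an admissible matching the bit edges spell a codeword $z$, which determines the check edges. Consider torus $j$. Only edges of type $a$ alter the coordinate $y_a$, and each slice $y_a=i$ has as many tails as heads. So the matching uses the same number of type $a$ edges from every such slice. If $a\ne a_j(z)$, this number is zero, because the wrap edges are excluded. Thus the matching uses exactly the edges of type $a_j(z)$. Conversely, every codeword gives an admissible matching in this way.

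To separate the conflicts, replace each bit, check or wrap edge that lies in $g\ge0$ conflicts by a path of $4g+3$ edges. Perfect matchings correspond as before, with the odd-numbered edges of the path used exactly when the original edge was. Let edges number $3,7,\dots,4g-1$ represent the original edge in its $g$ conflicts. The graph is now simple, the conflicts are disjoint, and (a) holds.

There are $m\ell^q$ original torus tails. The other tails and the conflicts each number $O(m\ell^{q-1})$, with a constant depending only on $r$ and $w$. Fix $\ell\ge1/\gamma$ so large that both numbers are at most $\gamma m\ell^q/2$. Take $m=\lfloor\nu/((1+\gamma/2)\ell^q)\rfloor$, and add isolated edges to bring the number of tails to $\nu$. Then (b) holds, and at most $\gamma\nu$ tails are not original torus tails.

For (c), at most $\gamma\nu$ cycles of $f^{-1}f'$ contain no original torus tail. At most $\gamma\nu$ cycles contain an original tail of a torus where the two symbols agree. Any other cycle contains an original tail $y$ of a torus with symbols $a\ne a'$. It then contains all $\ell$ tails $y+i(e_{a'}-e_a)$, so there are at most $\nu/\ell\le\gamma\nu$ such cycles. QED

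**Theorem 3:** For each $0<\varepsilon<1/2$ there is $\kappa>0$ such that, for all large $n$, every structure $N$ of size $M\le(n!)^{1/2-\varepsilon}$ has $K(N)\ge2^{\kappa n}$.

**Proof:** Let $\nu=\lfloor n/2\rfloor$ and $\gamma=\varepsilon/5$, and take $H$ from Lemma 5. For each conflict $\{t_1h_1,t_2h_2\}$, *glue* $h_1$ to $t_2$ and $h_2$ to $t_1$. This leaves $\varphi\ge(1-2\gamma)\nu$ free tails and equally many free heads.

Number the tails by a bijection $\alpha$ onto $\{1,\dots,\nu\}$, and the heads by a bijection $\beta$, giving glued vertices equal numbers. Choose $(\alpha,\beta)$ uniformly from the $\nu!\,\varphi!$ possibilities. Each perfect matching $f$ yields a permutation $\beta f\alpha^{-1}$.

If $f$ includes a conflict, this permutation has a 2-cycle. If $f$ is admissible, then by (a) no cycle consists only of glued numbers. Following $f$ through the glued vertices then defines a bijection from free tails to free heads, independent of $\alpha$ and $\beta$. The numbering returns free heads to free tails by a uniformly random bijection. So $\beta f\alpha^{-1}$ is a single cycle with probability $1/\varphi\ge1/\nu$.

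Represent each number $i$ by two cities $i^-,i^+$ joined by an *inner* link. If $n$ is odd, subdivide one inner link into two with the remaining city. Each cyclic permutation $g$ determines a distinct tour $s(g)$, made of the inner links and the links $i^+g(i)^-$.

Give the inner links length $-1$. Give the link $\alpha(t)^+\beta(h)^-$ length 0 whenever $th$ is an edge of $H$ and $\alpha(t)\ne\beta(h)$. Give all other links length 1. If $\beta f\alpha^{-1}$ is cyclic for some admissible $f$, then the optimal tours are exactly the tours $s(\beta f\alpha^{-1})$ arising from such $f$. Such a tour is strict unless another of them is its neighbor.

Fix admissible $f\ne f'$. There are at most $\nu!\,M$ pairs of cyclic permutations $g,g'$ with $s(g')\in N(s(g))$. For one such pair, the equations $\beta f\alpha^{-1}=g$ and $\beta f'\alpha^{-1}=g'$ imply
$$\alpha\,(f^{-1}f')\,\alpha^{-1}=g^{-1}g' .$$
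So $\alpha$ is determined by its value at one point of each cycle of $f^{-1}f'$, and $\alpha$ determines $\beta$. By (c), the probability that $f$ and $f'$ both give tours, the second a neighbor of the first, is at most
$$\frac{M\,\nu^{3\gamma\nu}}{\varphi!}\le\nu^{(5\gamma-2\varepsilon)\nu}\,2^{O(\nu)}=\nu^{-\varepsilon\nu}\,2^{O(\nu)} .$$
Summed over the at most $2^\nu$ choices of $f'$, this is less than $1/(2\nu)$. Each admissible $f$ therefore gives a strict tour with probability at least $1/(2\nu)$. By (b), some numbering gives $2^{\Omega(n)}$ strict tours. QED

We can now collect the bounds.

**Theorem 4:** Fix $0<\varepsilon<1/4$. There are positive constants $\kappa,C$ such that, for all large $n$ and $n\le M\le(n!)^{1/2-\varepsilon}$,
$$\kappa n\left(1+\frac{\log^2n}{\log M}\right)\le\log K(n,M)\le Cn\left(\log\log n+\frac{\log^2n}{\log M}\right).$$
In particular, $K(n,n^k)=(n!)^{\Theta(1/k)}$ uniformly for $1\le k\le\log n/\log\log n$. Moreover, $K(n,M)=2^{\Theta(n)}$ for $(n!)^\varepsilon\le M\le(n!)^{1/2-\varepsilon}$.

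**Proof:** Theorem 1 with $k=\lceil\log M/\log n\rceil$ gives
$$\log K(n,M)+10n\ge \frac{n\log^2n}{2\log M}.$$
Theorem 3 gives $\log K(n,M)=\Omega(n)$. Together they imply the lower bound.

For the upper bound, apply Theorem 2 with $k=\lfloor\log M/(2\log n)\rfloor$, or use the bound $n^n$ if $k<2$. The last assertion follows from Theorem 3 and Lemma 4. QED

Between the two ranges where they match, our bounds on $\log K(n,M)$ may differ by a factor of order $\log\log n$. We have not determined the constant in $\Theta(1/k)$, or whether exponentially many local optima persist beyond size $(n!)^{1/2}$. The results count local optima and do not bound the probability that a given search reaches the best one.

## Appendix: The Construction of Reversible Cycles

We prove Lemma 3. The treatment of degenerate closed walks in step 4 adapts a Cauchy–Schwarz argument of Janzer (12).

**Step 1. Arcs.** List the neighbors of each row in increasing order. Divide the list into consecutive groups of five, leaving at most four over. Take the groups one at a time, and choose from each a pair of columns that has not been chosen for any earlier group. The row together with this pair is an *arc*. The arc has a *left end* and a *right end*, and its *span* is the interval between them. Two arcs of one row have disjoint spans.

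Suppose that some group has no unused pair. Number its columns $1,\dots,5$ in order. The pairs $13,35,52,24,41$ all belong to arcs. Their spans all contain column 3, so their rows are distinct. They form a cycle that is reversible by Lemma 1(a), and we are done.

Otherwise we obtain more than $2D(a+b)\log n$ arcs, no two with the same pair of ends. The *block* of an arc is the smallest dyadic interval containing both its ends. The left end lies in the left half of the block, and the right end in the right half. There are at most $2\log n$ block lengths, so more than $D(a+b)$ arcs have blocks of one common length. Keep only these.

Repeatedly delete all arcs at any row or column that meets fewer than $D$ of them. A nonempty set $E$ of arcs remains. Partition $E$ in three ways: by row, by left end and by right end. Every class has at least $D$ members, and:

- Arcs with the same row have distinct blocks, since their spans are disjoint.
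- Arcs with a common end have the same block. Hence they have distinct rows, and their other ends are distinct.

**Step 2. Two matrices.** Let $U,L,R$ be the matrices, indexed by $E$, that average over the classes of the three partitions. They are symmetric stochastic matrices and orthogonal projections.

Obtain $R_<$ from $R$ by keeping the entry $(e,e')$ only when $e'$ has a smaller left end than $e$. Obtain $L_<$ from $L$ by keeping it only when $e'$ has a smaller right end. Both have norm at most 1. Put
$$J=L\,R_<\,L_<\,R,\qquad W=U\,\frac{J+J^{T}}2\,U,\qquad B=U\,\frac{L+R}2\,U .$$
Then $W$ and $B$ are symmetric and nonnegative, with row sums at most 1. Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $W$. There are at most $n$ of them, because $U$ has rank at most $n$. Write $T_j=\sum_i|\lambda_i|^j$.

The sum of the entries of $W$ equals that of $R_<L_<$, which is $\sum_{e}\xi(e)\zeta(e)$. Here $\xi(e)$ is the fraction of the $R$-class of $e$ with larger left end, and $\zeta(e)$ is the fraction of its $L$-class with smaller right end. Each of $\xi,\zeta$ is below $1/4$ for at most a third of the arcs. The sum is thus at least $|E|/48$, so the largest eigenvalue of $W$ is at least $1/48$. Hölder's inequality now gives
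$$T_{2h+1-j}\le48^j\,n^{j/(2h+1)}\,T_{2h+1}\qquad(j=1,3).\tag{i}$$

A unit eigenvector $\phi$ of $W$ with eigenvalue $\lambda\ne0$ satisfies $U\phi=\phi$. Hence
$$|\lambda|=|(L\phi)^TR_<L_<(R\phi)|\le\tfrac12\left(\|L\phi\|^2+\|R\phi\|^2\right)=\phi^TB\phi .$$
It follows that
$$\operatorname{tr}(BW^{2h})\ge T_{2h+1}>0.\tag{ii}$$

**Step 3. Closed walks.** Expand this trace as a sum of weights of closed walks on $E$. A walk has $2h+1$ *pieces*, one for each factor. Each piece begins and ends with a step of $U$.

Between these two steps, a piece of $W$ visits arcs $e_0,\dots,e_4$ in one block. Consecutive arcs share a column. The four shared columns have relative order $2,4,1,3$ if the piece comes from $J$, and $3,1,4,2$ if it comes from $J^T$. The piece of $B$ visits two arcs $e_0,e_1$ that share a column. The last of these arcs in any piece has the same row as the arc $e_0$ of the next piece.

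The *labels* of a piece are its block and the rows of its arcs $e_i$, omitting the last arc. Call a closed walk *good* if its $2h+1$ block labels are distinct and its $8h+1$ row labels are distinct. The rows and shared columns of a good walk form a cycle with $k$ columns, which is reversible by Lemma 1(b). It remains to show that the bad walks do not account for the whole trace.

**Step 4. Bad walks.** Number the pieces modulo $2h+1$. Every bad walk has an index $i$ for which a label of piece $i$ equals another label among pieces $i,\dots,i+h$. Fix $i$. Let $F$ be the factor for piece $i$, let $\Phi$ be the product of the next $h$ factors, and let $\Psi$ be the product of the remaining $h$.

Fix a choice $\omega$ of the pieces $i+1,\dots,i+h$, starting at the arc $e'$. Let $F^\omega(e,e')$ be the weight of those pieces from $e$ to $e'$ that produce such a coincidence.

Read piece $i$ backward from $e'$. Its weight is at most its probability in the process that chooses one of the two forms of the piece by a fair coin, and then takes each step uniformly within the appropriate class. By step 1, each of its at most five labels is uniform over at least $D$ values, given the earlier choices. Each label must avoid at most $k$ values. Therefore
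$$\sum_eF^\omega(e,e')\le\eta,\qquad\text{where }\eta=5k/D .$$

For a fixed final arc $e''$, let $G_{e''}(e,e')$ be the weighted average of $F^\omega(e,e')$ over all $\omega$ from $e'$ to $e''$, or zero if there are none. The matrix $G_{e''}$ has column sums at most $\eta$. It is entrywise at most $F$, so its row sums are at most 1. Its operator norm is thus at most $\sqrt\eta$.

The weight of the choices of pieces $i,\dots,i+h$ from $e$ to $e''$ that have a coincidence is $(G_{e''}\Phi)(e,e'')$. As a matrix in $e,e''$, these weights have Frobenius norm at most $\sqrt\eta\,\|\Phi\|_F$. By Cauchy–Schwarz, the closed walks that are bad at $i$ weigh at most
$$\sqrt\eta\,\|\Phi\|_F\,\|\Psi\|_F .$$

At least one of $\Phi,\Psi$ equals $W^h$, whose squared Frobenius norm is $T_{2h}$. The other is either $W^h$ or $W^jBW^{h-1-j}$ for some $j$. In both cases its squared norm is at most $T_{2h-2}$. For the second form, work in an eigenbasis of $W$. The weighted arithmetic–geometric mean inequality gives
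$$\lambda^{2j}\lambda'^{\,2(h-1-j)}\le\frac{j\,\lambda^{2h-2}+(h-1-j)\,\lambda'^{\,2h-2}}{h-1},$$
and every row and column of $B$ has Euclidean norm at most 1 in that basis.

Summing over $i$ and using (i) and the definition of $D$, the bad walks weigh at most
$$(2h+1)\sqrt{\eta\,T_{2h}T_{2h-2}}\le(2h+1)\sqrt{5k/D}\;48^2\,n^{2/(2h+1)}\,T_{2h+1}\le\frac{2h+1}{k}\,T_{2h+1}.$$
By (ii) this is less than the trace, so a good walk exists. QED
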